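# Bandits with a Third Look: A Sharp Feedback Threshold under Adversarial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$-armed bandits with adversarial costs and an adversarial soft constraint, measured against the constrained optimum of each round. If these optima have path length $P_T$, the regret is of order $\sqrt{P_TT}$ when one arm is observed per round, and of order $P_T$ when all arms are. We ask how many observed arms it takes to remove the factor $\sqrt T$. The answer is three. Two arms leave the bandit rate $\sqrt{n(1+P_T)T}$ unchanged. With $k\ge3$ arms and a fixed Slater margin, the minimax regret is $(n/k)(1+P_T)$ up to one logarithmic factor. An efficient policy attains this rate without knowing $P_T$, and its violation is bounded independently of $T$ and $P_T$. With $m$ constraints, the threshold is exactly $m+2$.

## 1 Introduction

In a multi-armed bandit (MAB) problem with soft constraints, each arm has a cost and a constraint value. The learner seeks a low total cost while keeping the accumulated constraint value small. Si Salem (2026) lets an adversary choose both quantities and compares the learner with the best feasible distribution of each round. The regret guarantee given there is $\tilde O(\sqrt{P_TT})$, where $P_T$ is the path length of these distributions.

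This comparator solves a linear program in every round. A learner who saw the whole program could replay the previous solution and incur regret and violation at most $1+P_T$. The factor $\sqrt T$ is therefore due entirely to missing feedback. A system that can measure a few channels, or evaluate a few spare configurations, lies between the two extremes. How many arms must it observe before $\sqrt T$ disappears?

Against arbitrary comparators it never does, since observing $k$ arms only divides the regret by $\sqrt k$. Against the per-round optimum there is a sharp transition. Our results are as follows.

- **A second observation does not help.** With one constraint and two observed arms, the regret is $\Omega(\sqrt{n(1+P_T)T})$, even for policies that ignore the constraint.
- **A third observation leaves only a logarithm of the horizon.** For $k\ge3$ we obtain regret $O(\frac nk(1+P_T)\log(nT))$, which is optimal up to the logarithm. The main tool is an inequality for triples of arms. It identifies the optimal pair in about $n/k$ rounds, although there are $\binom n2$ pairs and the program changes every round.
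- **With $m$ constraints the threshold is $m+2$.** The upper bound comes from Helly's theorem and needs no Slater condition.

Section 2 reviews earlier work, and Section 3 gives the model and the lower bounds. Section 4 describes the policy, Section 5 analyzes it, and Section 6 concludes.

| Result | Constraints | Arms observed | Regret | Violation | Needs $P_T$ |
|---|---|---|---|---|---|
| Si Salem (2026), Thm. 1 | 1 | 1 | $\sqrt{PT}$ | $\sqrt T$ | yes |
| Si Salem (2026), Thm. 2 | 1 | 1 | $\sqrt P\,T^{2/3}$ | $\sqrt T$ | no |
| Theorem 1(a) | $m$ | $\le m+1$ | $\Omega(\sqrt{nPT})$ | any | – |
| Theorem 1(b) | $m$ | $k$ | $\Omega(nP/k)$ | any | – |
| Theorem 2 | 1 | $k\ge3$ | $nP/k$ | $n/k$ | no |
| Theorem 3 | $m$ | $m+2$ | $n^{m+2}P$ | $n^{m+2}P$ | no |

*Table 1: Path-length bounds with $P=1+P_T$, all capped at $T$. Logarithms and factors depending only on $m$ or the Slater margin are omitted. The first two rows also omit the dependence on $n$.*

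## 2 Related Work

**Dynamic Comparators.** Regret linear in the path length of the minimizers is known under full information, and under gradient feedback for suitable smooth losses (Yang et al., 2016). Bandit feedback rules this out. The regret grows like $\sqrt T$ even for noiseless piecewise constant costs (Wei et al., 2016), and even if one arm is best in every round (Gerchinovitz and Lattimore, 2016). Without constraints, Zhang (2026) attains $\tilde O(\sqrt{n(1+S)T})$ for an unknown number $S$ of switches.

**Additional Observations.** Seldin et al. (2014) show that the static regret with $k$ observed arms is $\tilde\Theta(\sqrt{nT/k})$. Avner et al. (2012) allow the observed arm to differ from the played one. Thune and Seldin (2018) use a second observation to estimate cost differences, an idea that our fallback learner borrows. Bhaskara et al. (2023) obtain horizon-free static regret from two or three probes revealed *before* the learner acts. Our observations arrive afterwards.

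**Time-Varying Constraints.** The closest work is Si Salem (2026), whose benchmark we use. For convex problems with two-point feedback, Cao and Liu (2019) obtain regret of order $\sqrt{P_TT}$ and violation of order $P_T^{1/4}T^{3/4}$. We know of no earlier guarantee for adversarially constrained MABs that is nearly linear in $P_T$ and uses a bounded number of observed arms.

**Borrowed Tools.** Our search adapts the reweighting argument of Clarkson (1995), which was designed for a fixed linear program and larger samples. The link between linear programs and Helly's theorem is classical (Amenta, 1994). We use the updates of Cesa-Bianchi et al. (2007) and Herbster and Warmuth (1998). Lemma 7 follows the tree method of Bartal et al. (1997).

## 3 Problem Statement

There are $n\ge2$ arms and $T$ rounds. An oblivious adversary fixes costs $f_t\in[0,1]^n$ and constraints $g_t^1,\dots,g_t^m\in[-1,1]^n$. We extend these linearly to the simplex $\Delta_n$, identify arm $a$ with the unit vector $e_a$, and write $g_t=(g^1_t,\dots,g^m_t)$. The main case is $m=1$.

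**Policies.** In round $t$, a *$k$-point policy* chooses $x_t\in\Delta_n$, plays $a_t\sim x_t$, and chooses a set $O_t$ of at most $k\le n$ arms. It then sees $(f_t(a),g_t(a))$ for all $a\in O_t$. Only $a_t$ is charged. The policy is *coupled* if $a_t\in O_t$ always. Bandit feedback is the coupled case with $k=1$. Policies know $T$.

**Optimal Comparator Sequence.** We make the following assumptions.

**Assumption 1.** For each $t$, the program $\min\{f_t(x):x\in\Delta_n,\ g_t(x)\le0\}$ has a unique solution $x_t^\star$.

**Assumption 2.** There are an unknown $\bar x\in\Delta_n$ and a known $\rho\in(0,1]$ with $g^i_t(\bar x)\le-\rho$ for all $i$ and $t$.

Uniqueness is an addition to the model of Si Salem (2026), and our upper bounds use it. No gap between the best and second-best solutions is required. Uniqueness makes the vectors $(1,g_t(a))$, $a\in\operatorname{supp}x^\star_t$, linearly independent, since otherwise $x_t^\star$ could be moved feasibly in two opposite directions. In particular, the support has at most $m+1$ arms.

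**Performance Metrics.** The regret and the violation are
$$\mathfrak R_T=\mathbb E\sum_{t}\big(f_t(a_t)-f_t(x_t^\star)\big),\qquad \mathfrak V_T=\max_i\mathbb E\sum_t g^i_t(a_t).$$
Both are at most the following error, which allows no cancellation between rounds:
$$\mathfrak E_T=\mathbb E\sum_t\operatorname{err}_t(x_t),\qquad \operatorname{err}_t(x)=\max\{0,\ f_t(x)-f_t(x_t^\star),\ g_t^1(x),\dots,g^m_t(x)\}.$$

**Regularity.** For an interval $I$, let $P(I)$ be the sum of $\|x^\star_{t+1}-x^\star_t\|_1$ over $t,t+1\in I$. The path length is $P_T=P([1,T])$. We do not use the temporal variation of the costs, because it does not control this problem even under full information (Appendix E).

**Fundamental Limits.** The following bounds place no requirement on the violation.

**Theorem 1.** *Let $m\ge1$ and $P\ge0$. For every $k$-point policy, each bound below holds on some instance that satisfies Assumptions 1 and 2 with $\rho=1$ and $P_T\le P$.*

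*(a) If $k\le m+1$ and $n\ge2m+3$, then $\mathfrak R_T=\Omega_m\big(\min\{T,\sqrt{n(1+P)T}\}\big)$.*

*(b) For every $k$, $\mathfrak R_T=\Omega\big(\min\{T,\frac nk(1+P)\}\big)$.*

The proof is in Appendix B. In part (a), the costs are a random affine function of the constraint values plus a small nonlinear term. On any $m+1$ arms, that term can be absorbed into the affine function. For $m=1$, bandit feedback already attains the rate in (a) up to a logarithm (Appendix D).

## 4 TRIAD Policy

In this section $m=1$ and $k\ge3$. Set
$$q=\frac{k-2}{n}\ge\frac{k}{3n},\qquad L=\big\lceil10^5q^{-1}\log(nT)\big\rceil.$$
We have not optimized constants. The symbol $\mathcal C$ always denotes a fresh, uniformly random set of $k-2$ arms, so it contains any given arm with probability $q$.

### 4.1 Three-Point Scores

In round $t$, represent arm $a$ by the point $X_a=(g_t(a),f_t(a))$. Consider a triple of arms $(a_1,a_2,a_3)$, with repetitions allowed. Position $l$ receives a *charge* $\chi_l$ as follows.

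- It is *covered*, and $\chi_l=3$, if $X_{a_l}$ lies on or vertically above the segment joining the other two points.
- It is *outermost*, and $\chi_l=1$, if the three constraint values have the same strict sign and $|g_t(a_l)|$ strictly exceeds the other two absolute values.
- Otherwise $\chi_l=0$.

The first two cases are exclusive. Define the *score*
$$h_t(a_1;a_2,a_3)=\chi_2+\chi_3-2\chi_1 .$$
Then $|h_t|\le6$. By symmetry, $h_t$ has mean zero when the three arms are i.i.d.

### 4.2 Finding and Auditing a Pair

A set $O$ *selects* a pair $D$ in round $t$ if that round's program, restricted to distributions on $O$, has a unique solution and its support is $D$. Each step below uses the observations of one round.

> **Algorithm 1: SEARCH**
>
> 1. **Reweight** ($L$ steps). Start with $w\equiv1$. In each step, draw $a,b$ independently from $p=w/\|w\|_1$ and observe $\{a,b\}\cup\mathcal C$. Multiply $w(c)$ by $1+10^{-3}h_t(c;a,b)$ for each $c\in\mathcal C$.
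> 2. For each arm $s$ whose average value of $p(s)$ in line 1 is at least $1/400$:
>    - **Match** ($L$ steps). Start with any $b\ne s$. In each step, observe $\{s,b\}\cup\mathcal C$. If this set selects a pair $\{s,c\}$, put $b=c$.
>    - **Audit** ($L$ steps). Fix $D=\{s,b\}$ and observe $D\cup\mathcal C$ in each step. If all $L$ sets select $D$, stop and return one of the $L$ restricted solutions with median weight on $s$.
> 3. Return nothing.

SEARCH takes at most $801L$ steps.

### 4.3 The Full Policy

A short path does not imply a stable support, because an arm of tiny weight can be replaced in every round. SEARCH may then fail. In that case, however, the optimum is close to a single arm, so the policy can fall back on learning one arm. It ranks arms by the penalized gap
$$z_t(x)=\frac\rho3\Big(f_t(x)-f_t(x_t^\star)+\frac2\rho[g_t(x)]_+\Big).$$
The difference $z_t(b)-z_t(c)$ is known once $b$ and $c$ are observed. A separate distribution $\sigma$ repays accumulated violation.

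> **Algorithm 2: TRIAD**
>
> Start with $\pi$ and $\sigma$ uniform and $Q=0$. Divide time into blocks of $N=8\cdot801L$ rounds, and start a new SEARCH in each block. An unfinished SEARCH returns nothing. In round $t$:
>
> 1. **Propose.** If the previous block's SEARCH returned $y$, put $y_t=y$. Otherwise this is a *fallback round*: draw $b\sim\pi$ and put $y_t=e_b$.
> 2. **Play.** If $Q\le0$, use $x_t=y_t$. Otherwise this is a *repair round*: use $x_t=\sigma$ and decrease $Q$ by $\rho/2$.
> 3. **Observe.** Choose one of four tasks uniformly at random, and skip it if it does not apply.
>    - (i) Perform the next step of SEARCH.
>    - (ii) In a fallback round, observe $\{b\}\cup\mathcal C$. Multiply $\pi(c)$ by $1+\frac12(z_t(b)-z_t(c))$ for $c\in\mathcal C$. Add $1/(nT)$ to every coordinate and normalize.
>    - (iii) In a non-repair round, observe $\operatorname{supp}y_t$ and increase $Q$ by $4[g_t(y_t)]_+$.
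>    - (iv) In a repair round, observe $\mathcal C$. Multiply $\sigma(c)$ by $1-\frac\rho2g_t(c)$ for $c\in\mathcal C$ and normalize.

**Theorem 2.** *Let $m=1$ and $3\le k\le n$. Under Assumptions 1 and 2, TRIAD satisfies*
$$\mathfrak R_T\le\mathfrak E_T=O\Big(\frac{n}{k\rho}(1+P_T)\log(nT)\Big),\qquad \mathfrak V_T\le4+\frac{24\,n\log n}{k\rho}.$$

TRIAD is not coupled. Observing $a_t$ in addition gives a coupled policy with the same rates for every $k\ge4$.

## 5 Formal Analysis of Performance Guarantee

### 5.1 Supporting Lemmas

Here $m=1$. Full proofs are in Appendix A.

**Lemma 1.** *If $O$ selects $\{i,j\}$, then $g_t(i)g_t(j)<0$, and the points of all other arms of $O$ lie strictly above the line through $X_i$ and $X_j$. If a pair $D$ is not the support of $x_t^\star$, there is an arm $c$ such that no set containing $D\cup\{c\}$ selects $D$.*

*Proof sketch.* The height above the line is the reduced cost, and uniqueness makes it positive.

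**Lemma 2 (three-point inequality).** *Suppose $\operatorname{supp}x_t^\star=\{i,j\}$, with $g_t(j)<0<g_t(i)$. Divide the other arms into three zones, according to whether $g_t(a)\le g_t(j)$, $g_t(j)<g_t(a)<g_t(i)$, or $g_t(a)\ge g_t(i)$. For all $a,b\notin\{i,j\}$, possibly equal,*
$$h_t(i;a,b)+h_t(j;a,b)\ \ge\ \mathbf 1\{a\text{ and }b\text{ lie in the same zone}\}.$$

*Proof sketch.* An optimal arm can be charged only when $a$ and $b$ both lie in the middle zone. One of them is then covered in one of the two triples.

**Lemma 3.** *Run SEARCH on a fixed set of $801L$ rounds in an interval $I$. With probability at least $1-403/T$, both of the following hold.*

*(a) Any returned point is a convex combination of the points $x_t^\star$, $t\in I$.*

*(b) If all $x^\star_t$, $t\in I$, have the same two-element support, then a point is returned.*

*Proof sketch.* The total weight is a martingale. By Lemma 2, the product of the two optimal weights grows exponentially unless one of them is already a constant share of the total.

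**Lemma 4.** *There is a deterministic sequence of arms $c_t$, with at most $2P_T$ switches, that has the following property. Suppose the supports of $x^\star_t$, $t\in I$, are not all equal to one two-element set. Then $\|e_{c_t}-x_t^\star\|_1\le6P(I')$ for every interval $I'\supseteq I$ and every $t\in I'$.*

*Proof sketch.* An arm cannot leave the support without contributing its weight to the path length.

**Lemma 5.** *For all $x\in\Delta_n$,*
$$\max\Big\{\frac\rho3\operatorname{err}_t(x),\ \frac13[g_t(x)]_+\Big\}\le z_t(x)\le\min\{1,\|x-x_t^\star\|_1\}.\tag{1}$$
*Moreover, if $\mathcal F$ is the set of fallback rounds, then*
$$\mathbb E\sum_{t\in\mathcal F}\big(z_t(y_t)-3z_t(c_t)\big)\le\frac{16}q\Big((1+2P_T)\log(3nT)+1\Big).\tag{2}$$

*Proof sketch.* Since $0\le z_t\le1$, squared differences are bounded by the gaps themselves. This permits a constant learning rate.

### 5.2 Proof of Theorem 2

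**Proposals.** Let $Z=\mathbb E\sum_tz_t(y_t)$. Put $\zeta_t=3z_t(c_t)$ in fallback rounds and $\zeta_t=z_t(y_t)$ otherwise, so that $\zeta_t\le3$.

Consider a block $I$ with predecessor $I^-$. By a Chernoff bound, task (i) is chosen at least $801L$ times in $I^-$, except with probability $e^{-801L/4}\le1/T$. Condition on the task choices and apply Lemma 3. Its conclusions hold for $I^-$ except with total probability $404/T$. When they hold, there are two cases.

- If SEARCH returned a point, Lemma 3(a) and (1) give $\zeta_t\le P(I^-\cup I)$ on $I$.
- If it did not, Lemma 3(b), Lemma 4 and (1) give $\zeta_t\le18P(I^-\cup I)$ on $I$.

The quantities $P(I^-\cup I)$ sum to at most $2P_T$. Including the first block and the failure events,
$$\mathbb E\sum_t\zeta_t\le3N+36NP_T+1212.$$
Adding (2) yields
$$Z=O\big(q^{-1}(1+P_T)\log(nT)\big).\tag{3}$$

**Repairs.** Let $\tau$ be the expected number of repair rounds. Let $H$ be the expected sum of $[g_t(y_t)]_+$ over the other rounds. By (1), $H\le3Z$. The final value of $Q$ has mean $H-\rho\tau/2$, and $-\rho/2\le Q\le4$ always. Hence
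$$\tau\le1+6Z/\rho,\qquad H-\rho\tau/2\le4.\tag{4}$$
Since $\operatorname{err}_t\le1$, we obtain $\mathfrak E_T\le3Z/\rho+\tau\le1+9Z/\rho$. With (3), this proves the first claim.

**Violation.** The potential $\sum_c\bar x(c)\log\sigma(c)$ starts at $-\log n$ and is never positive. We use $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$. In a repair round, the conditional expected increase of the potential is at least
$$\frac q4\Big(-\frac\rho2g_t(\bar x)-\frac{\rho^2}4+\frac\rho2g_t(\sigma)\Big)\ge\frac{q\rho}8\Big(g_t(\sigma)+\frac\rho2\Big).$$
So the expected sum of $g_t(x_t)$ over repair rounds is at most $8\log n/(q\rho)-\rho\tau/2$. The other rounds contribute at most $H$. By (4), $\mathfrak V_T\le4+8\log n/(q\rho)$. ∎

### 5.3 Several Constraints

Let $m+2\le n$, and let $\mathcal S$ be the set of distributions supported on at most $m+1$ arms. For a set $O$, consider all programs that have entries in the allowed ranges, have a unique solution, and agree with round $t$ on $O$. Let $\delta_t(x,O)$ be the $\ell_1$ distance from $x$ to the set of their solutions.

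The function $\delta_t(\cdot,O)$ is determined by the observations on $O$. It is 1-Lipschitz and vanishes at $x_t^\star$. Write $\operatorname{top}(x)$ for the first arm of largest weight in $x$. The next two lemmas are proved in Appendix C.

**Lemma 6.** *For each $x\in\mathcal S$, some set $O$ of $m+2$ arms contains $\operatorname{top}(x)$ and satisfies $\operatorname{err}_t(x)\le(2m+1)\delta_t(x,O)$.*

**Lemma 7.** *There is a deterministic rule that maps functions $d_1,\dots,d_{t-1}$ to a distribution $\mu_t$ on $\mathcal S$, with the following guarantee. If each $d_t$ is nonnegative, is 1-Lipschitz, and vanishes at some $u_t\in\mathcal S$, then*
$$\sum_t\int d_t\,d\mu_t=O_m\Big(\Big(1+\sum_{t<T}\|u_{t+1}-u_t\|_1\Big)\log^3(nT)\Big).$$

**Theorem 3.** *Under Assumption 1 alone, there is a coupled $(m+2)$-point policy, not depending on $P_T$, with*
$$\mathfrak E_T=O_m\big(n^{m+2}(1+P_T)\log^3(nT)\big).$$

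*Proof.* Run the rule of Lemma 7 on $d_t=\delta_t(\cdot,O_t)$. Let $s_t$ be a most likely value of $\operatorname{top}(x)$ under $\mu_t$. Let $\mu_t'$ be $\mu_t$ conditioned on $\operatorname{top}(x)=s_t$, so that $\mu'_t\le n\mu_t$. Draw $x_t\sim\mu_t'$ and $a_t\sim x_t$, and choose $O_t$ uniformly among the $(m+2)$-sets containing $a_t$.

Given the past, $a_t=s_t$ with probability at least $1/(m+1)$. So each $(m+2)$-set containing $s_t$ is observed with probability at least $\big[(m+1)\binom{n-1}{m+1}\big]^{-1}\ge n^{-(m+1)}$. By Lemma 6,
$$\mathbb E\int d_t\,d\mu_t\ \ge\ n^{-(m+2)}\,\mathbb E\int\max_{O\ni s_t,\ |O|=m+2}\delta_t(x,O)\,d\mu'_t(x)\ \ge\ \frac{\mathbb E\operatorname{err}_t(x_t)}{(2m+1)\,n^{m+2}}.$$
Sum over $t$ and apply Lemma 7 pathwise with $u_t=x_t^\star$. ∎

Theorems 1(a) and 3 place the threshold at exactly $m+2$, whether or not the played arm must be among those observed.

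## 6 Conclusion

Against the per-round constrained optimum, the regret is at least of order $\sqrt{nP_TT}$ with up to $m+1$ observed arms, and it is nearly linear in $P_T$ with $m+2$. For one constraint, a fixed Slater margin and $n\ge5$, we have determined the minimax regret for every $k$ up to a logarithmic factor.

The optimal power of $n$ remains open for $m\ge2$, and for coupled policies with $m=1$ and $k=3$. In these cases we prove only the bound of Theorem 3, whose policy we do not claim is efficient. Our upper bounds also rely on exact observations and unique optima.

---

# Technical Appendix

We use linear programming duality in the following form. If $u$ solves a program $(f,g)$, there is $\lambda\ge0$ such that
$$f(a)+\lambda\cdot g(a)\ge\theta:=f(u)\quad\text{for all }a,\qquad\text{with equality on }\operatorname{supp}u.\tag{5}$$
Conversely, if $\lambda\ge0$ and $\theta$ satisfy these inequalities, the optimal value is at least $\theta$.

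## A Lemmas for One Constraint

### A.1 Proof of Lemma 1

Drop the index $t$. The restricted solution $u$ is a vertex of the feasible set and lies strictly between $e_i$ and $e_j$. Hence $g(u)=0$ and $g(i)\neq g(j)$, which gives $g(i)g(j)<0$. By (5), the line through $X_i$ and $X_j$ is $f+\lambda g=\theta$, and no point of $O$ lies below it.

Suppose a third arm lay on the line. Either alone, or mixed with whichever of $i,j$ has the opposite sign, it would give a second distribution with $g=0$ and cost $\theta$. This contradicts uniqueness.

For the second claim, if $D$ does not select itself then no superset selects it. Otherwise take $(\lambda,\theta)$ from the program restricted to $D$. Suppose all other arms lay strictly above its line. Every feasible $x$ using such an arm would then have $f(x)\ge f(x)+\lambda g(x)>\theta$, and $D$ would be the support of $x^\star$. So some $c\notin D$ lies on or below the line. By the first claim, no set containing $D\cup\{c\}$ selects $D$. ∎

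### A.2 Proof of Lemma 2

Let $r(a)$ be the height of $X_a$ above the line through $X_i$ and $X_j$. Lemma 1 gives $r(a),r(b)>0=r(i)=r(j)$. So $i$ is not covered in $(i,a,b)$, and $j$ is not covered in $(j,a,b)$.

Arm $i$ is outermost only if $a$ and $b$ both lie in the middle zone and have positive constraint values. For $j$ the same holds with negative values. Thus at most one of $i,j$ is charged, its charge is at most 1, and this happens only if $a$ and $b$ both lie in the middle zone.

*Different zones.* Neither $i$ nor $j$ is charged, so both scores are nonnegative.

*The same outer zone.* Suppose $g(a)\ge g(b)\ge g(i)$. The other cases are symmetric. If $g(a)>g(b)$, then $a$ is outermost in $(i,a,b)$. If $g(a)=g(b)$, an arm of largest cost among $a,b$ is covered. Since $i$ and $j$ are uncharged, the sum is at least 1.

*The middle zone.* Suppose $r(a)\ge r(b)$. If $g(a)\ge g(b)$, then $g(a)\in[g(b),g(i)]$. The segment from $X_b$ to $X_i$ has height at most $r(b)$, so $a$ is covered in $(i,a,b)$. If $g(a)<g(b)$, then $a$ is likewise covered in $(j,a,b)$. The sum is at least $3-2=1$. ∎

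### A.3 Proof of Lemma 3

**Part (a).** Condition on the start of an audit, which fixes $D$ and the rounds used. Call a round *true* if $\operatorname{supp}x_t^\star=D$. By Lemma 1, every other round fails to select $D$ with probability at least $q$, independently. If at least $L/2$ rounds are not true, the audit passes with probability at most $e^{-qL/2}\le1/T$. There are at most 400 audits.

Otherwise more than half of the rounds are true, and in those rounds the restricted solution is $x_t^\star$. The median weight then lies between the weights from two true rounds. The returned point is a convex combination of their optima.

**Part (b).** Let the common support be $\{i,j\}$, and put $\eta=10^{-3}$ and $W=\|w\|_1$. The conditional expected change of $W$ in a reweighting step is
$$q\eta W\,\mathbb E_{a,b,c\sim p}\,h_t(c;a,b)=0.$$
So $W$ is a martingale with mean $n$.

Let $\beta=p(i)+p(j)$. With probability at least $(1-\beta)^2/3$, the arms $a,b$ avoid $\{i,j\}$ and share a zone. With probability at most $2\beta$, one of them lies in $\{i,j\}$. By Lemma 2 and $|h_t|\le6$,
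$$\mathbb E\big[h_t(i;a,b)+h_t(j;a,b)\big]\ge\tfrac13(1-\beta)^2-24\beta\ge\tfrac13-25\beta .$$

Put $Y=(w(i)w(j))^{-1/2}$. Apply the AM–GM inequality and the bound $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$. One step multiplies $Y$ by a factor whose conditional mean is at most
$$1-\frac{q\eta}2\Big(\frac13-25\beta\Big)+72q\eta^2\le\exp\big(-q\eta(0.09-13\beta)\big).$$
Let $\bar\beta$ be the average of $\beta$ over the $L$ steps. At the end, $Y\exp(q\eta L(0.09-13\bar\beta))$ has mean at most 1.

By Markov's inequality, with probability at least $1-2/T$ this quantity is at most $T$ and $W\le nT$. Since $Y\ge1/W$,
$$q\eta L(0.09-13\bar\beta)\le2\log(nT).$$
As $q\eta L\ge100\log(nT)$, we get $\bar\beta\ge0.07/13>1/200$. So one optimal arm, say $i$, qualifies in line 2.

Unless a point has already been returned, SEARCH reaches $s=i$. During matching, $j$ enters $\mathcal C$ except with probability $e^{-qL}\le1/T$. Every set containing $\{i,j\}$ selects that pair. Hence $b=j$ from then on, and the audit passes. ∎

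### A.4 Proof of Lemma 4

Let $c_1$ be a heaviest arm of $x^\star_1$. Keep $c_t=c_{t-1}$ if $x_t^\star(c_{t-1})\ge1/4$, and otherwise switch to a heaviest arm. A heaviest arm has weight at least $1/2$. Each switch therefore follows path length at least $1/2$ since the previous choice, so there are at most $2P_T$ switches.

For every arm $a$,
$$\|x_t^\star-e_{c_t}\|_1\le3\|x_t^\star-e_a\|_1.\tag{6}$$
Indeed, the left side is at most $3/2$, while $a\ne c_t$ implies $\|x_t^\star-e_a\|_1\ge1/2$.

We claim that some $x_s^\star$ with $s\in I$ lies within $P(I)$ of a unit vector $e_a$. This is clear if some support is a singleton. Otherwise there are $s,s+1\in I$ with $\operatorname{supp}x_s^\star=\{a,b\}$ and $x^\star_{s+1}(b)=0$, and then
$$\|x_s^\star-e_a\|_1=2x_s^\star(b)\le\|x^\star_{s+1}-x_s^\star\|_1.$$
Hence $\|x^\star_t-e_a\|_1\le2P(I')$ on $I'$, and (6) finishes the proof. ∎

### A.5 Proof of Lemma 5

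Averaging (5) against $\bar x$ gives $0\le\theta\le1-\lambda\rho$, so $\lambda\le1/\rho$. Therefore $f_t(x)-f_t(x_t^\star)\ge-[g_t(x)]_+/\rho$, which gives $z_t(x)\ge[g_t(x)]_+/3$. Also $z_t(x)\ge\frac\rho3(f_t(x)-f_t(x_t^\star))$. These prove the lower bound in (1). For the upper bound, $z_t\le\frac\rho3(1+\frac2\rho)\le1$, and $z_t$ is 1-Lipschitz with $z_t(x_t^\star)=0$.

Consider a fallback round in which task (ii) is chosen, and put $\bar z=\sum_a\pi(a)z_t(a)$. The normalizing constant is at most $5/2$ and has conditional mean $1+1/T$. In particular, $\pi(c)\ge1/(3nT)$ always. Use $\log(1+u)\ge u-u^2$, the bound $(z_t(b)-z_t(c))^2\le z_t(b)+z_t(c)$, and Jensen's inequality for the normalizer. For each arm $c$, the expected increase of $\log\pi(c)$ is at least
$$q\Big(\frac{\bar z-z_t(c)}2-\frac{\bar z+z_t(c)}4\Big)-\frac1T=\frac q4\big(\bar z-3z_t(c)\big)-\frac1T.$$

Membership in $\mathcal F$ is determined before the round. Task (ii) has probability $1/4$, and $\bar z$ is the conditional mean of $z_t(y_t)$. On each of the at most $1+2P_T$ stretches where $c_t$ is constant, $\log\pi(c_t)$ increases by at most $\log(3nT)$. Summing gives (2). ∎

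## B Proof of Theorem 1

Divide time into $S=\min\{T,1+\lfloor P/2\rfloor\}$ segments, each of length at least $T/(2S)$. We draw the segments independently, with an optimum that is almost surely unique and constant within each. Then $P_T\le2(S-1)\le P$.

It suffices to show that a segment of length $\ell$ has expected regret $\Omega_m(\min\{\ell,\sqrt{n\ell}\})$ in case (a), and $\Omega(\min\{\ell,n/k\})$ in case (b), whatever the earlier history. Summing over segments and fixing a realization then proves the theorem.

### B.1 Part (a)

**Construction.** Put $d=m+1$, $\kappa=1/(16d)$ and $K=\lfloor(n-1)/d\rfloor\ge2$. Form $K$ groups of $d$ arms. The remaining arms are *safe*: they have cost 1 and all constraint values $-1$. There is at least one, so Assumption 2 holds with $\rho=1$.

Let $\psi_i$ be the Chebyshev polynomial defined by $\psi_i(\cos\alpha)=\cos i\alpha$. In every round, independently draw uniform angles $\phi_0,\dots,\phi_K\in[0,2\pi)$ and a uniform point $\xi=(\xi_0,\dots,\xi_m)$ of the open Euclidean unit ball. Arm $a$ in position $l\in\{0,\dots,m\}$ of group $\gamma\in\{1,\dots,K\}$ receives the node
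$$s_a=\cos(\phi_\gamma+2\pi l/d).$$
Fix $\epsilon\in(0,1]$. In *world* $j\in\{0,\dots,K\}$, set
$$g^i(a)=\psi_i(s_a),\qquad f(a)=\frac12+\kappa\sum_{i=0}^m(\xi_i-1)\psi_i(s_a)+\kappa\epsilon(1-|\xi|^2)\,R_j(s_a),$$
where $R_j(s)=(\psi_d(s)-\cos d\phi_j)^2$. These costs lie in $[3/8,3/4]$. The segment uses one world, chosen uniformly from $\{1,\dots,K\}$. World 0 serves only as a reference.

**The optimum.** Fix $j\geq1$. Put $\lambda_i=\kappa(1-\xi_i)>0$ for $1\le i\le m$, and $\theta=\frac12+\kappa(\xi_0-1)$. An arm of group $\gamma$ has $\psi_d(s_a)=\cos d\phi_\gamma$, so
$$f(a)+\lambda\cdot g(a)-\theta=\kappa\epsilon(1-|\xi|^2)(\cos d\phi_\gamma-\cos d\phi_j)^2.\tag{7}$$
This vanishes on group $j$ and is almost surely positive on the other groups. For safe arms, the left side is at least $3/8$.

The uniform distribution on group $j$ has $g=0$, because $\sum_l\cos(i\phi_j+2\pi il/d)=0$ for $1\le i\le m$. It is therefore optimal, with value $\theta$. Every optimum is supported on group $j$, and has $g=0$ because all $\lambda_i>0$. The $d$ nodes of the group are almost surely distinct, so the matrix $(\psi_i(s_a))_{0\le i\le m}$ over these nodes is invertible. Hence the optimum is unique and is the same in every round.

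**Regret per round.** For a non-safe arm, $\mathbb E[\lambda\cdot g(a)]=0$, since $g(a)$ has mean zero and is independent of $\xi$. By (7), an arm of group $j$ has expected regret zero. An arm of another group has expected regret
$$\kappa\epsilon\,\mathbb E(1-|\xi|^2)=\frac{2\kappa\epsilon}{d+2}.$$
A safe arm has regret at least $1/2$, which is larger.

**Information per round.** Fix $O$ with $|O|\le d$. If $O$ misses group $j$, exchanging $\phi_0$ and $\phi_j$ shows that the observation has the same law in worlds $0$ and $j$.

Otherwise, condition on all the angles. Divide $R_j(s)$ by the monic polynomial $\prod_a(s-s_a)$, where $a$ ranges over the non-safe arms of $O$. Write the remainder as $\sum_{i=0}^mv_i\psi_i(s)$. The vector $v$ is polynomial in the nodes and in $\cos d\phi_j$. Hence $|v|\le A$ for a constant $A\ge1$ depending only on $m$, however close the nodes are. The observed non-safe costs are
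$$\frac12+\kappa\sum_{i=0}^m(\xi_i'-1)\psi_i(s_a),\qquad\text{where }\xi'=\xi+\epsilon(1-|\xi|^2)v.$$

Suppose $\epsilon\le1/(4A)$. The map $\xi\mapsto\xi+\epsilon[1-|\xi|^2]_+v$ is the identity plus a $\frac12$-Lipschitz map, so it is a bijection of $\mathbb R^d$. It fixes every point outside the open ball, and therefore maps the ball onto itself. Its Jacobian there is $1-2\epsilon\,v\cdot\xi$. So the density of $\xi'$ with respect to the uniform law is at least $2/3$ and lies within $4A\epsilon$ of 1.

The same holds in world 0, with the remainder of $R_0$. By data processing and $\mathrm{KL}\le\chi^2$, the divergence between the observations in the two worlds is at most $\frac32(8A\epsilon)^2=96A^2\epsilon^2$.

**Conclusion.** We finish as in Auer et al. (2002). Let $N_j$ count the plays in group $j$, and let $M_j$ count the rounds in which $O_t$ meets group $j$. Then $\sum_jN_j\le\ell$ and $\sum_jM_j\le d\ell$. The chain rule and Pinsker's inequality give
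$$\mathbb E_jN_j\le\mathbb E_0N_j+\ell\sqrt{48A^2\epsilon^2\,\mathbb E_0M_j}.$$
Take $\epsilon=\min\{1,\sqrt{K/\ell}\}/(40A\sqrt d)$ and average over $j$:
$$\frac1K\sum_j\frac{\mathbb E_jN_j}{\ell}\le\frac1K+\sqrt{\frac{48A^2\epsilon^2d\ell}{K}}\le\frac34.$$
The expected regret is thus at least $\frac\ell4\cdot\frac{2\kappa\epsilon}{d+2}=\Omega_m(\min\{\ell,\sqrt{n\ell}\})$. ∎

### B.2 Part (b)

Set all constraint values to $-1$. One uniformly random arm has cost 0 throughout the segment, and all others have cost 1. In round $s$ of the segment, the probability of playing that arm is at most $((s-1)k+1)/n$. This is at most $3/4$ for $s\le\lceil n/(4k)\rceil$. The expected regret is therefore at least $\frac14\min\{\ell,n/(4k)\}$. ∎

## C Lemmas for Several Constraints

### C.1 Proof of Lemma 6

Drop the index $t$. Let $r$ exceed $\delta(x,O)$ for every $(m+2)$-set $O$ containing $\operatorname{top}(x)$. It suffices to prove $\operatorname{err}(x)\le(2m+1)r$. Since $\operatorname{err}\le1$, we may assume $r\le1/(m+1)$. Then $B=\{a:x(a)\ge r\}$ contains $\operatorname{top}(x)$, and $x$ has mass at most $mr$ outside $B$.

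Take any $(m+2)$-set $O\supseteq B$. Some program $(f',g')$ agrees with $(f,g)$ on $O$ and has a unique solution $u$ with $\|u-x\|_1<r$. Thus $B\subseteq\operatorname{supp}u$, and
$$g^i(x)\le g'^i(u)+r+2mr\le(2m+1)r,\qquad f'(u)\ge f(x)-(m+1)r.\tag{8}$$
The first inequality bounds the constraints, so it remains to bound the cost.

Since $u$ is unique, the vectors $(1,g(a))$, $a\in B$, are linearly independent. Hence
$$E=\{(\theta,\lambda)\in\mathbb R^{m+1}:f(a)+\lambda\cdot g(a)=\theta\ \text{ for all }a\in B\}$$
is an affine space of dimension $m+1-|B|$. For each arm $a$, define the convex set
$$E_a=\{(\theta,\lambda)\in E:\ \lambda\ge0,\ \ f(x)-(m+1)r\le\theta\le f(a)+\lambda\cdot g(a)\}.$$

Any $m+2-|B|$ arms lie, together with $B$, in some $(m+2)$-set $O$. By (5) and (8), the dual solution of the corresponding program $(f',g')$ belongs to $E_a$ for each of these arms. Helly's theorem states that finitely many convex sets in a $p$-dimensional affine space have a common point if every $p+1$ of them do. So all the sets $E_a$ share a point $(\theta,\lambda)$. By weak duality, $f(x^\star)\ge\theta\ge f(x)-(m+1)r$. ∎

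### C.2 Proof of Lemma 7

**The tree.** Put $J=\lceil\log_2(2T)\rceil$ and fix a shift $\omega\in[0,1)$. For $1\le j\le J$, partition $\mathcal S$ into level-$j$ cells according to the vector $(\lfloor2^j(x(a)+\omega)\rfloor)_a$. Level 0 is $\mathcal S$ itself. The cells form a tree with at most $M=(5nT)^{m+1}$ leaves. Two points of $\mathcal S$ differ in at most $2m+2$ coordinates, so a level-$j$ cell has diameter at most $D_j=(2m+2)2^{-j}$.

**The rule.** Each leaf outputs a fixed point of its cell. Each inner node $v$ mixes the outputs of its children with weights $\nu$, initially uniform. Let $\ell_t(v)$ be the mean of $d_t$ under the output of $v$. If $v$ has level $j$, its children $c$ have normalized losses
$$e_t(c)=\big(\ell_t(c)-\min_{c'}\ell_t(c')\big)/D_j\in[0,1].$$
With $\varepsilon=1/(2J)$, replace $\nu(c)$ by $\nu(c)(1-\varepsilon e_t(c))+1/(MT)$ and normalize.

**One node.** The weights stay above $1/(2MT)$. In round $t$, $\log\nu(c)$ increases by at least
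$$\varepsilon\sum_{c'}\nu(c')e_t(c')-\varepsilon(1+\varepsilon)e_t(c)-1/T.$$
Put $\Lambda=1+\log(2MT)$. Sum over an interval $I$, rescale, and add back the nonnegative minima. For every child $c$ this gives
$$\sum_{t\in I}\ell_t(v)\le(1+\varepsilon)\sum_{t\in I}\ell_t(c)+2J\Lambda D_j.\tag{9}$$

**All levels.** Let $A_j$ be the sum over $t$ of the loss of the level-$j$ cell containing $u_t$. Let $N_j$ count the changes of that cell. Apply (9) on each stretch where the level-$(j+1)$ cell is constant:
$$A_j\le(1+\varepsilon)A_{j+1}+2J\Lambda D_j(1+N_{j+1}).$$
Also $A_J\le TD_J\le m+1$, because $d_t(u_t)=0$.

Write $U=\sum_t\|u_{t+1}-u_t\|_1$. For uniform $\omega$ we have $\mathbb E_\omega N_j\le2^jU$. Since $(1+\varepsilon)^J\le\sqrt e$,
$$\mathbb E_\omega A_0\le\sqrt e\,\big(m+1+2J\Lambda(2m+2)(2+2JU)\big).$$
Let $\mu_t$ be the output of the root, averaged over $\omega$. The left side then equals $\sum_t\int d_t\,d\mu_t$. ∎

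## D A Matching Bound under Bandit Feedback

The following bound combines known techniques (Neu, 2015; Castiglioni et al., 2024). We include it to make the dependence on $n$ explicit.

**Proposition 1.** *Let $m=1$, and let $P\ge P_T$ be known. Under Assumptions 1 and 2, some bandit policy has $\mathfrak R_T=O(\Gamma/\rho)$ and $\mathfrak V_T=O(\Gamma)$, where $\Gamma=\sqrt{n(1+P)T\log(nT)}$.*

*Proof.* We may assume $\eta:=\Gamma/(nT)\le1$. Start from uniform $x_1$ and $Q_1=0$, and set
$$Q_{t+1}=[Q_t+g_t(a_t)]_+,\qquad\lambda_t=\rho^{-1}\min\{1,Q_t/\sqrt T\},\qquad\ell_t=\tfrac\rho3(f_t+\lambda_tg_t+1/\rho)\in[0,1]^n,$$
$$\hat\ell_t(a)=\frac{\ell_t(a)\mathbf 1\{a=a_t\}}{x_t(a)+\eta},\qquad x_{t+1}(a)\propto x_t(a)e^{-\eta\hat\ell_t(a)}+\frac1{nT}.$$
Then $x_t(a)\ge1/(2nT)$. The bound $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives
$$\log\frac{x_{t+1}(a)}{x_t(a)}\ge\eta\big(\ell_t(a_t)-\hat\ell_t(a)\big)-\frac32\eta^2\sum_b\hat\ell_t(b)-\frac1T.$$
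Since $u/(1+u)\le\log(1+u)$, the conditional mean of $e^{\eta(\hat\ell_t(a)-\ell_t(a))}$ is at most 1. The same holds with the exponent summed over $a$, because at most one estimate is nonzero. By Markov's inequality and a union bound, with probability at least $1-1/T$, all intervals $I$ and arms $a$ satisfy
$$\sum_{t\in I}\big(\ell_t(a_t)-\ell_t(a)\big)\le O\big(\eta^{-1}\log(nT)+\eta n|I|\big).\tag{10}$$

*Regret.* Independently of the policy, draw arms $b_t\sim x^\star_t$ by successive maximal couplings. They switch $P_T/2$ times in expectation. Apply (10) between switches and use $g_t(x^\star_t)\le0$:
$$\mathfrak R_T+\mathbb E\sum_t\lambda_tg_t(a_t)\le O(\Gamma/\rho).$$
The function $\Psi(Q)=\rho^{-1}\int_0^{[Q]_+}\min\{1,s/\sqrt T\}\,ds$ has a $1/(\rho\sqrt T)$-Lipschitz derivative. Hence
$$0\le\Psi(Q_{T+1})\le\sum_t\lambda_tg_t(a_t)+\sqrt T/(2\rho),$$
and the regret bound follows.

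*Violation.* Let $I$ be the longest final interval, possibly empty, on which $Q_t\ge\sqrt T$. The violation before $I$ is at most $\sqrt T+1$. On $I$ we have $\lambda_t=1/\rho$ and $f_t(\bar x)+\lambda_tg_t(\bar x)\le0$. Averaging (10) against $\bar x$ gives $\sum_{t\in I}g_t(a_t)\le O(\Gamma)$. The failure event adds at most 1. ∎

## E Why Cost Variation Is Not Used

Let $n=3$, $f_t=(1,0,0)$ and $g_t=(-1,\xi_t,1-\xi_t)$, where the $\xi_t$ are independent fair bits. Assumptions 1 and 2 hold, the optimal cost is zero, and the cost variation $V_T=\sum_t\|f_{t+1}-f_t\|_\infty$ is zero.

Every arm satisfies $\mathbb E[3f_t(a)+2g_t(a)]=1$. So every policy, even with full information, has $3\mathfrak R_T+2\mathfrak V_T\ge T$ on some realization. Guarantees in terms of $V_T$ alone, including the $V_T$ terms in Theorems 1 and 2 of Si Salem (2026), therefore require a further assumption on the constraints. None of our proofs depends on those theorems.
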